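\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cset}{\mathbb{C}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\Argmin}{Argmin}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Analysis and Synthesis Denoisers of Arbitrary Depth\\
in Forward-Backward Plug-and-Play Algorithms}
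\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the forward-backward Plug-and-Play (FB-PnP) algorithm whose denoiser consists of $L$ warm-started sub-iterations on an analysis or a synthesis denoising problem. Kowalski, Mal\'ezieux, Moreau and Repetti treated $L=1$ and $L\to\infty$, and observed convergence numerically in between. We prove convergence for every finite $L$, without smoothing the problem or averaging the sub-iterates. For an analysis dictionary $\Gamma$, the primal-dual iterates converge on the full FB range of outer step-sizes whenever the inner step-size satisfies $\sigma\|\Gamma\|_S^2<1+3^{-1/L}$. This bound is optimal for every odd $L$, and extends the constant $4/3$ known for $L=1$. For even $L$, its distance to $2$ is optimal up to an absolute factor. For a synthesis dictionary, we prove an $O(1/k)$ rate on the objective, and convergence of the iterates for coercive semi-algebraic problems. In that case the outer step-size has to be reduced: for every $L\ge3$, the algorithm can cycle with step-sizes that are admissible both for $L=1$ and for $L\to\infty$. The convergence results all come from one inequality on the last layer of an unrolled FB denoiser.
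\end{abstract}

{\bfseries Keywords.} Plug-and-Play, forward-backward algorithm, unrolling, warm restart, nested primal-dual algorithms, optimal step-size

{\bfseries MSC.} 90C25, 65K10, 68U10, 94A08

\section{Introduction}

A linear inverse problem asks for an estimate of a signal $\overline x\in\R^N$ from noisy measurements $y\approx A\overline x$. Let $f=\frac12\|A\cdot-y\|^2$, and let $g_\lambda=\lambda g$, where $\lambda>0$ and $g$ is a convex penalty on $\R^S$. Given an analysis dictionary $\Gamma\colon\R^N\to\R^S$, an estimate is obtained by solving
\begin{equation}\label{pb:A}
\text{find }\ \widehat x\in\Argmin_{x\in\R^N}\ f(x)+g_\lambda(\Gamma x).
\end{equation}
Given a synthesis dictionary $D\colon\R^S\to\R^N$, one solves instead
\begin{equation}\label{pb:S}
\text{find }\ \widehat x=D\widehat z\quad\text{where}\quad
\widehat z\in\Argmin_{z\in\R^S}\ F(z),\qquad F=f\circ D+g_\lambda .
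\end{equation}
In both cases, the forward-backward (FB) algorithm \cite{CW} alternates a gradient step on $f$, with step-size $\tau$, and a Gaussian denoising problem. The latter rarely has a closed-form solution. In practice it is replaced, in a Plug-and-Play (PnP) manner, by $L$ sub-iterations of a second FB algorithm, started where the previous sub-iterations stopped. We denote the inner step-size by $\sigma$ for the analysis denoiser (AD), and by $\zeta$ for the synthesis denoiser (SD).

Kowalski, Mal\'ezieux, Moreau and Repetti \cite{KMMR} showed that these FB-PnP algorithms solve the same problem for $L=1$ as for $L\to\infty$. Their proofs identify the case $L=1$ with the Loris--Verhoeven algorithm \cite{LV} for the AD \cite[Thm.~2.5]{KMMR}, and with FB applied to $F$ for the SD \cite[Thm.~3.8]{KMMR}. For $1<L<\infty$ they give numerical evidence, and a theorem for a different algorithm on a smoothed problem, under a contraction assumption on the inner solver \cite[Thm.~4.3]{KMMR}.

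Two other lines of work are close to this question. For the AD with $L=1$, Li and Yan \cite{LY}, extending \cite{HMY}, proved convergence when $\sigma\|\Gamma\|_S^2<4/3$ and showed that $4/3$ is optimal. (The range $\sigma\|\Gamma\|_S^2<2$ stated in \cite[Thm.~2.5]{KMMR} must therefore be reduced.) For general $L$, Chen and Loris \cite{CL} proved convergence when $\sigma\|\Gamma\|_S^2<1$ for a modified algorithm, which returns the \emph{average} of the $L$ primal sub-iterates. They allow a further proximable term, which we do not consider, and they remark that their bound on $\sigma$ seems too restrictive. Their scheme has been extended to inertial steps, variable metrics and monotone inclusions \cite{BPR,ABDPR,GG}. An unrolled denoiser, however, returns its \emph{last} layer. To our knowledge, convergence for general convex $g$ was open in this case for every $1<L<\infty$.

\subsection*{Contributions}

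Our main result (Theorem~\ref{thm:A}) is that FB-PnP with the AD converges for every $L\in\N^*$, provided that
\[
\tau\|A\|_S^2<2\qquad\text{and}\qquad \sigma\|\Gamma\|_S^2<1+3^{-1/L}.
\]
The result holds for any convex $f$ with a Lipschitz gradient. We then show that the bound on $\sigma$ is optimal for every odd $L$, and that for even $L$ it cannot be raised above $2-c/L$, where $c>0$ is an absolute constant (Theorem~\ref{thm:sharp}). Thus the range $\sigma\|\Gamma\|_S^2<2$ of the exact denoiser is approached at speed $1/L$, and is valid for no finite depth.

For the SD, we prove convergence for every $L$ and every $\zeta<2\|D\|_S^{-2}$, under an explicit bound on $\tau$ (Theorem~\ref{thm:S}). Convergence of the whole sequence of iterates uses a growth condition, which holds for finite-valued semi-algebraic penalties. The bound on $\tau$ is optimal for odd $L$ and large $\zeta$. In contrast with the AD, the full range $\tau\|A\|_S^2<2$ fails for every $L\ge3$, even with $\zeta=\|D\|_S^{-2}$ (Proposition~\ref{prop:Ssharp}). Table~\ref{tab} compares these conditions with earlier ones.

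\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Denoiser & Depth & Output & Step-sizes & Reference\\
\midrule
AD & $L=1$ & last layer & $\tau\beta<2$, \ $\sigma\|\Gamma\|_S^2<4/3$ & \cite{LV,LY,KMMR}\\
AD & any $L$ & average & $\tau\beta<2$, \ $\sigma\|\Gamma\|_S^2<1$ & \cite{CL}\\
AD & any $L$ & last layer & $\tau\beta<2$, \ $\sigma\|\Gamma\|_S^2<1+3^{-1/L}$ & Theorem~\ref{thm:A}\\
\midrule
SD & $L=1$ & last layer & $\tau\zeta\|AD\|_S^2<2$ & \cite{KMMR}\\
SD & any $L$ & last layer & $\tau\beta(1+q)<2$, \ $\zeta\|D\|_S^2<2$ & Theorem~\ref{thm:S}\\
\bottomrule
\end{tabular}
\caption{\label{tab}Step-size conditions at finite depth. Here $\beta=\|A\|_S^2$, and $q\in[1/3,1)$ is given by~\eqref{eq:q}.}
\end{table}

\subsection*{Outline}

Section~\ref{sec:A} establishes the inequality on the last layer, applies it to the AD, and gives the counterexamples for large $\sigma$. Section~\ref{sec:S} treats the SD. Section~\ref{sec:concl} lists what remains open.

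\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_S$ for the spectral norm, and $t_+=\max\{t,0\}$. For a symmetric positive semidefinite $V$, we set $\langle a,b\rangle_V=\langle Va,b\rangle$ and $\|a\|_V^2=\langle a,a\rangle_V$. The class of proper lower semi-continuous convex functions on $\R^S$ is $\Gamma_0(\R^S)$. For $h$ in this class, $h^*$ is its conjugate, and $u=\prox_h(a)$ means $a-u\in\partial h(u)$.

Throughout, $g\in\Gamma_0(\R^S)$, all step-sizes are positive, and $f\colon\R^N\to\R$ is any convex function with a $\beta$-Lipschitz gradient. We use the following facts \cite[Thm.~2.1.5]{Nes}: if $\varphi$ is convex with a $b$-Lipschitz gradient, $b>0$, then for all $x,x'$,
\begin{align}
&\varphi(x)\ge\varphi(x')+\langle\nabla\varphi(x'),x-x'\rangle+\tfrac1{2b}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2,\label{eq:smooth}\\
&\|\nabla\varphi(x)-\nabla\varphi(x')\|^2\le b\,\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle.\label{eq:coco}
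\end{align}

\section{Analysis denoiser of arbitrary depth}\label{sec:A}

\subsection{Structure of the unrolled denoiser}\label{ssec:struct}

The AD and the SD both run FB on a least-squares term plus a convex function. We study them in a common form.

\begin{model}[Unrolled denoiser]\label{mod}
Let $K\colon\R^S\to\R^N$ be linear, $v\in\R^N$, $h\in\Gamma_0(\R^S)$, $\sigma>0$ and $L\in\N^*$. From $u^0\in\R^S$, compute
\begin{equation}\label{eq:layer}
u^j=\prox_{\sigma h}\big(u^{j-1}-\sigma K^*(Ku^{j-1}-v)\big),\qquad j=1,\dots,L,
\end{equation}
and set $\widetilde G^{K,h,\sigma}_{L,v}(u^0)=u^L$.
\end{model}

In this subsection we assume $u^0\in\dom h$, and we write
\[
\Phi=\tfrac12\|K\cdot-v\|^2+h,\qquad \Phi_j=\Phi(u^j),\qquad d_j=u^j-u^{j-1}.
\]
By \eqref{eq:layer},
\begin{equation}\label{eq:subgrad}
(K^*K-\sigma^{-1}\Id)\,d_j\in\partial\Phi(u^j).
\end{equation}
Since $\Phi-\frac12\|K\cdot\|^2$ is convex, for all $u,u'\in\R^S$ and $t\in(0,1)$ we have
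\begin{align}
&\Phi(u)\ge\Phi_j+\langle(K^*K-\sigma^{-1}\Id)d_j,u-u^j\rangle+\tfrac12\|K(u-u^j)\|^2,\label{eq:lower}\\
&\Phi\big((1-t)u+tu'\big)\le(1-t)\Phi(u)+t\Phi(u')-\tfrac{t(1-t)}2\|K(u-u')\|^2.\label{eq:upper}
\end{align}
Fix a parameter $p\in(1,3]$, and assume that
\begin{equation}\label{eq:step}
\sigma\|K\|_S^2\le1+p^{-1/L}.
\end{equation}
Define
\begin{equation}\label{eq:V}
n=p^{1/L},\qquad\theta=\frac1{1+n}<\frac12,\qquad V=\sigma^{-1}\Id-(1-\theta)K^*K .
\end{equation}
As $(1-\theta)^{-1}=1+p^{-1/L}$, the operator $V$ is positive semidefinite, and it is positive definite if \eqref{eq:step} is strict. The splitting $\sigma^{-1}\Id-K^*K=V-\theta K^*K$ of an indefinite metric is used in \cite{LY} for $L=1$. To handle several layers, we introduce corrected objective values and residuals,
\[
\Psi_j=\Phi_j-\tfrac{\theta^2}2\|Kd_j\|^2,\qquad
r_j=\Phi_{j-1}-\Psi_j-\tfrac{(1-\theta)^2}2\|Kd_j\|^2\qquad(1\le j\le L).
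\]

\begin{lemma}\label{lem}
Let $1\le j\le L$. Then
\begin{enumerate}
\item $\Psi_j\le\Phi(u)+\langle d_j,u-u^j\rangle_V$ for every $u\in\R^S$;
\item $r_j\ge\|d_j\|_V^2$, and $n^2\Phi_j-\Phi_{j-1}=(n^2-1)\Psi_j-r_j$;
\item if $j<L$, then $\Psi_{j+1}-\Psi_j\le\theta r_j+\frac\theta2\|d_j\|_V^2-(1-\frac\theta2)\|d_{j+1}\|_V^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square in \eqref{eq:lower} gives
\[
\Phi(u)\ge\Psi_j-\langle d_j,u-u^j\rangle_V+\tfrac12\|K(u-u^j+\theta d_j)\|^2 .
\]
This proves (i), and the choice $u=u^{j-1}$ gives $r_j\ge\|d_j\|_V^2$. The identity in (ii) follows from $n\theta=1-\theta$. Next, by \eqref{eq:upper},
\[
\Phi(u^j-\theta d_j)\le(1-\theta)\Phi_j+\theta\Phi_{j-1}-\tfrac{\theta(1-\theta)}2\|Kd_j\|^2=\Psi_j+\theta r_j,
\]
where we used $(1-\theta)\theta^2+\theta(1-\theta)^2=\theta(1-\theta)$. Applying (i) at index $j+1$ with $u=u^j-\theta d_j$, we get
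\[
\Psi_{j+1}\le\Psi_j+\theta r_j-\|d_{j+1}\|_V^2-\theta\langle d_{j+1},d_j\rangle_V .
\]
Young's inequality then yields (iii).
\end{proof}

When $K$ is injective, Taylor, Hendrickx and Glineur \cite{THG} showed that each layer multiplies $\Phi-\min\Phi$ by at most $\|\Id-\sigma K^*K\|_S^2$. This gives no contraction when $K$ has a kernel, as it does for redundant dictionaries. The next inequality retains a contraction factor $p^{-2}$ for every $K$, up to terms that telescope under warm restart. Its proof combines two systems of weights: the contraction needs geometric weights on the layers, whereas telescoping needs uniform ones. Lemma~\ref{lem}(iii) lets us pass from the former to the latter.

\begin{proposition}\label{prop:key}
Under \eqref{eq:step}, there exists $\eta>0$, depending only on $p$ and $L$, such that for every $u\in\R^S$,
\begin{multline}\label{eq:key}
p^2\Phi_L-\Phi_0-(p^2-1)\Phi(u)\le\frac{p^2-1}{2L}\Big(\|u^0-u\|_V^2-\|u^L-u\|_V^2\Big)\\
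-\frac{(p-1)^2}{2L}\|u^L-u^0\|_V^2-\eta\sum_{j=1}^L\|d_j\|_V^2 .
\end{multline}
\end{proposition}

\begin{proof}
Set $\omega=(p^2-1)/L$, and $b_j=1+\omega j-n^{2j}$ for $0\le j\le L$. We have $b_0=b_L=0$, and $b_j\ge0$ by concavity in $j$.

\smallskip\noindent\emph{Step 1. We show that $\theta b_j\le n^{2j-2}$ for $1\le j\le L$.}
If $2j>L$, then
\[
(1+n+n^2)\,n^{2j-2}\ge3n^{2j-1}\ge3p\ge p^2\ge1+\omega j,
\]
that is, $(1+n)n^{2j-2}\ge b_j$. If $2j\le L$, put $t=j/L\le1/2$. Then $b_j=1+(p^2-1)t-p^{2t}$ is nondecreasing in $p\ge1$, so $b_j\le1+8t-9^t$. The last expression increases on $[0,1/2]$, because $3\ln9<8$, and equals $2$ at $t=1/2$. Hence $\theta b_j\le1\le n^{2j-2}$.

\smallskip\noindent\emph{Step 2. Summation over the layers.}
Multiply the identity of Lemma~\ref{lem}(ii) by $n^{2j-2}$ and sum over $j$. Since $n^{2j}-n^{2j-2}=\omega-(b_j-b_{j-1})$, summation by parts gives
\[
p^2\Phi_L-\Phi_0=\omega\sum_{j=1}^L\Psi_j+\sum_{j=1}^{L-1}b_j(\Psi_{j+1}-\Psi_j)-\sum_{j=1}^Ln^{2j-2}r_j .
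\]
We bound the first sum with Lemma~\ref{lem}(i) and the identity
\[
2\langle d_j,u-u^j\rangle_V=\|u^{j-1}-u\|_V^2-\|u^j-u\|_V^2-\|d_j\|_V^2,
\]
and the second sum with Lemma~\ref{lem}(iii). The coefficient of $r_j$ becomes $\theta b_j-n^{2j-2}$. It is nonpositive by Step~1, so $r_j$ may be replaced by its lower bound $\|d_j\|_V^2$. We obtain
\begin{equation}\label{eq:step2}
p^2\Phi_L-\Phi_0-(p^2-1)\Phi(u)\le\frac\omega2\Big(\|u^0-u\|_V^2-\|u^L-u\|_V^2\Big)-\sum_{j=1}^La_j\|d_j\|_V^2,
\end{equation}
where $a_j=\frac\omega2+n^{2j-2}-\frac{3\theta}2b_j+(1-\frac\theta2)b_{j-1}$.

\smallskip\noindent\emph{Step 3. We show that all the $a_j$ are positive, and that}
\begin{equation}\label{eq:chi}
\chi:=\frac{(p-1)^2}{2L}\sum_{j=1}^L\frac1{a_j}<1 .
\end{equation}
If $L=1$, then $a_1=(p^2+1)/2$ and the claim holds. Let $L\ge2$, so that $1<n\le\sqrt3$ and $3\theta>1$. Using $1-\frac\theta2\ge\frac{3\theta}2$ and $\theta(n^2-1)=n-1$, we get
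\[
2a_j\ge\omega+2n^{2j-2}-3\theta(b_j-b_{j-1})=(3n-1)n^{2j-2}-(3\theta-1)\omega\ge\kappa\,n^{2j-2},
\]
where $\kappa=3n-1-(3\theta-1)\omega$. As $\sum_{j=1}^Ln^{2-2j}=(1-p^{-2})n^2/(n^2-1)$, both claims will follow from
\begin{equation}\label{eq:goal}
\kappa L(n^2-1)>(p-1)^2(1-p^{-2})n^2 .
\end{equation}
We have
\[
\kappa L(n^2-1)=L(n^2-1)(3n-1)-(p^2-1)(2-n)(n-1).
\]
The inequality $n-n^{-1}\ge2\ln n$ and the concavity of $\ln$ on $[1,3]$ give
\[
L(n^2-1)\ge2n\ln p\ge n(p-1)\ln3>\tfrac{13}{12}\,n(p-1).
\]
Moreover $p+1\le4$ and $(p-1)(1-p^{-2})\le16/9$. The difference of the two sides of \eqref{eq:goal}, divided by $p-1$, is therefore larger than
\[
\tfrac{13}{12}n(3n-1)-4(2-n)(n-1)-\tfrac{16}9n^2=\tfrac1{36}\big(197n^2-471n+288\big).
\]
This is positive, since $471^2=221841<226944=4\cdot197\cdot288$. So \eqref{eq:chi} holds.

\smallskip
Finally, $u^L-u^0=\sum_jd_j$, and the Cauchy--Schwarz inequality gives
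\[
\frac{(p-1)^2}{2L}\|u^L-u^0\|_V^2\le\chi\sum_{j=1}^La_j\|d_j\|_V^2 .
\]
Thus \eqref{eq:step2} implies \eqref{eq:key} with $\eta=(1-\chi)\min_ja_j$.
\end{proof}

Two choices of $u$ give the estimates needed for the AD and for the SD, respectively.

\begin{corollary}\label{cor}
Assume \eqref{eq:step}.
\begin{enumerate}
\item If $p=3$, then for every $u\in\R^S$,
\[
5\Phi_L-\Phi_0-4\Phi(u)+\|K(u^L-u)\|^2\le\frac2L\Big(\|u^0-u\|_V^2-\|u^L-u\|_V^2\Big)-\eta\sum_{j=1}^L\|d_j\|_V^2 .
\]
\item For any $p\in(1,3]$, we have $\displaystyle\Phi_0-\Phi_L\ge\frac{p-1}{2(p+1)}\|K(u^L-u^0)\|^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply \eqref{eq:key} at $u'=(u+u^L)/2$. By \eqref{eq:upper}, $8\Phi(u')\le4\Phi(u)+4\Phi_L-\|K(u^L-u)\|^2$. It remains to use
\[
2\big(\|u^0-u'\|_V^2-\|u^L-u'\|_V^2\big)=\|u^0-u\|_V^2-\|u^L-u\|_V^2+\|u^L-u^0\|_V^2 .
\]
(ii) Apply \eqref{eq:key} at $u=(pu^L+u^0)/(p+1)$. Here $\|u^0-u\|_V^2-\|u^L-u\|_V^2=\frac{p-1}{p+1}\|u^L-u^0\|_V^2$, so the right-hand side is nonpositive. By \eqref{eq:upper}, the left-hand side is at least $p(\Phi_L-\Phi_0)+\frac{p(p-1)}{2(p+1)}\|K(u^L-u^0)\|^2$.
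\end{proof}

\subsection{FB-PnP algorithm with an $L$-layer AD}

The AD unrolls the dual FB algorithm of \cite{CDV}. It is Model~\ref{mod} with $K=\Gamma^*$ and $h=(\tau g_\lambda)^*$. The resulting FB-PnP algorithm \cite[eq.~(2.7)]{KMMR} is
\begin{equation}\label{algo:A}
\begin{array}{l}
x_0\in\R^N,\ u_0\in\R^S,\\
\text{for }k=0,1,\ldots\\
\left\lfloor\begin{array}{l}
v_k=x_k-\tau\nabla f(x_k),\\
u_{k+1}=\widetilde G^{\Gamma^*,h,\sigma}_{L,v_k}(u_k),\\
x_{k+1}=v_k-\Gamma^*u_{k+1}.
\end{array}\right.
\end{array}
\end{equation}
Let $\mathcal L(x,u)=f(x)+\langle\Gamma x,u\rangle-g_\lambda^*(u)$. Its saddle points are the pairs $(\widehat x,\widehat u)$ such that
\begin{equation}\label{eq:kkt}
\nabla f(\widehat x)+\Gamma^*\widehat u=0,\qquad\Gamma\widehat x\in\partial g_\lambda^*(\widehat u),
\end{equation}
and for any such pair $\widehat x$ solves \eqref{pb:A}. A saddle point exists, for instance, if $g$ is finite-valued and \eqref{pb:A} has a solution.

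\begin{theorem}\label{thm:A}
Let $L\in\N^*$, and let $(x_k,u_k)_{k\in\N}$ be generated by \eqref{algo:A}. Suppose that $\mathcal L$ has a saddle point, that $\tau\beta<2$, and that
\begin{equation}\label{eq:main}
\sigma\|\Gamma\|_S^2<1+3^{-1/L}.
\end{equation}
Then
\begin{enumerate}
\item $(x_k)_{k\in\N}$ has a limit, which solves \eqref{pb:A};
\item $(x_k,\tau^{-1}u_k)_{k\in\N}$ converges to a saddle point of $\mathcal L$;
\item for every saddle point $(\widehat x,\widehat u)$, the nonnegative gaps $\mathcal L(x_k,\widehat u)-\mathcal L(\widehat x,\tau^{-1}u_k)$, $k\ge1$, are summable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Centering.}
Since $h=\tau g_\lambda^*(\cdot/\tau)$, the pair $(x^\star,\tau^{-1}u^\star)$ is a saddle point if and only if
\begin{equation}\label{eq:kkt2}
\tau\nabla f(x^\star)+\Gamma^*u^\star=0,\qquad\Gamma x^\star\in\partial h(u^\star).
\end{equation}
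Fix such a pair. Replace $x_k$, $u_k$, $v_k$ by $x_k-x^\star$, $u_k-u^\star$, $v_k-x^\star-\Gamma^*u^\star$, and replace $f$ and $h$ by
\[
f(x^\star+\cdot)-f(x^\star)-\langle\nabla f(x^\star),\cdot\rangle
\quad\text{and}\quad
h(u^\star+\cdot)-h(u^\star)-\langle\Gamma x^\star,\cdot\rangle .
\]
This preserves the form of \eqref{eq:layer}, \eqref{algo:A} and \eqref{eq:kkt2}. Now $f$ and $h$ are nonnegative and vanish at $0$, and the gap in (iii) equals $f(x_k)+\tau^{-1}h(u_k)$.

\smallskip\noindent\emph{Step 2. A Lyapunov function.}
Take $p=3$ in \eqref{eq:V}. By \eqref{eq:main}, $V$ is positive definite. Set $\gamma_k=\tau\nabla f(x_k)$ and $w_k=\Gamma^*u_k$, so that
\begin{equation}\label{eq:v}
v_k=x_k-\gamma_k=x_{k+1}+w_{k+1}.
\end{equation}
Let $d_{k,1},\dots,d_{k,L}$ be the increments of the layers at iteration $k$, and let $\delta_k=\sum_j\|d_{k,j}\|_V^2$. For $k\ge1$ we have $u_k\in\dom h$, and we define
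\[
E_k=\tfrac32\|v_k\|^2+\tfrac12\|v_k-w_k\|^2+\tfrac2L\|u_k\|_V^2+h(u_k)+\tau f(x_k)\ \ge0 .
\]
At iteration $k$,
\[
\Phi_0=\tfrac12\|v_k-w_k\|^2+h(u_k),\qquad\Phi_L=\tfrac12\|x_{k+1}\|^2+h(u_{k+1}),\qquad\Phi(0)=\tfrac12\|v_k\|^2 .
\]
Hence Corollary~\ref{cor}(i) with $u=0$ reads
\[
E_{k+1}-E_k+4h(u_{k+1})+\eta\delta_k\le\tau f(x_{k+1})-\tau f(x_k)+R_k,
\]
where
\begin{align*}
R_k&=\tfrac32\|v_{k+1}\|^2+\tfrac12\|v_{k+1}-w_{k+1}\|^2+\tfrac12\|v_k\|^2-\tfrac52\|x_{k+1}\|^2-\|w_{k+1}\|^2\\
&=\langle\gamma_{k+1},w_{k+1}\rangle+2\|\gamma_{k+1}\|^2-4\langle\gamma_{k+1},x_{k+1}\rangle .
\end{align*}
The second line follows by substituting $v_{k+1}=x_{k+1}-\gamma_{k+1}$ and $v_k=x_{k+1}+w_{k+1}$. Apply \eqref{eq:smooth} to $\tau f$ with $b=2$. Since $x_k-x_{k+1}=\gamma_k+w_{k+1}$, it gives
\[
\tau f(x_k)\ge\tau f(x_{k+1})+\langle\gamma_{k+1},w_{k+1}\rangle+\tfrac14\|\gamma_k+\gamma_{k+1}\|^2 .
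\]
By \eqref{eq:coco} and convexity, we also have, for every $k$,
\begin{equation}\label{eq:gam}
\|\gamma_k\|^2\le\tau\beta\langle\gamma_k,x_k\rangle,\qquad0\le\tau f(x_k)\le\langle\gamma_k,x_k\rangle .
\end{equation}
Combining these estimates, we obtain
\begin{equation}\label{eq:lyap}
(\forall k\ge1)\quad E_{k+1}+4h(u_{k+1})+2(2-\tau\beta)\langle\gamma_{k+1},x_{k+1}\rangle+\eta\delta_k\le E_k .
\end{equation}

\noindent\emph{Step 3. Convergence.}
By \eqref{eq:lyap}, the sequences $(v_k)$ and $(u_k)$ are bounded, and so is $(x_k)$ by \eqref{eq:v}. Moreover $h(u_k)$, $\langle\gamma_k,x_k\rangle$ and $\delta_k$ are summable over $k\ge1$. With \eqref{eq:gam}, this proves (iii), and shows that $\gamma_k\to0$ and $d_{k,j}\to0$ for each $j$. In particular $w_{k+1}-w_k\to0$. For any fixed $m\in\N^*$, \eqref{eq:v} then gives
\[
x_k-x_{k+m}=\sum_{i=0}^{m-1}(\gamma_{k+i}+w_{k+i+1})=m\,w_k+o(1).
\]
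Thus $\limsup_k\|w_k\|\le2\sup_k\|x_k\|/m$ for all $m$, and $w_k\to0$. By \eqref{eq:subgrad},
\[
\Gamma x_{k+1}+(\Gamma\Gamma^*-\sigma^{-1}\Id)\,d_{k,L}\in\partial h(u_{k+1}).
\]
Since $\gamma_k+w_k\to0$ and the graph of $\partial h$ is closed, every cluster point of $(x_k,u_k)$ satisfies \eqref{eq:kkt2}.

We may therefore repeat the argument with $(x^\star,u^\star)$ equal to a cluster point. After centering, $(x_k,u_k)\to0$ along a subsequence. As $h(u_k)\to0$, we have $E_k\to0$ along that subsequence, and hence along the whole sequence by monotonicity. So $u_k\to0$ and $v_k\to0$, and $x_k\to0$ by \eqref{eq:v}. This proves (ii), and (i) follows.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The choice $\sigma\|\Gamma\|_S^2<4/3$ is admissible for all depths at once.
\item By (iii) and convexity, the gap at the mean of the iterates $1,\dots,k$ is $O(1/k)$.
\item The depth cannot vary freely with $k$, even for small $\sigma$. Take $N=S=1$, $\Gamma=1$ and $f=h=0$. One iteration is the linear map $(x,u)\mapsto(a(x-u),(1-a)x+au)$, where $a=(1-\sigma)^L$. Use the depths $1,1,L$ periodically. As $\sigma\to0$ and $(1-\sigma)^L\to0$, the map over one period tends to $(x,u)\mapsto(0,x-2u)$, which has the eigenvalue $-2$. So the iterates can be unbounded.
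\end{enumerate}
\end{remark}

\subsection{Optimality of the step-size condition}

Let $s_L$ be the supremum of the numbers $s$ such that Theorem~\ref{thm:A}(i) remains true, for all dimensions, data and initial points, when \eqref{eq:main} is replaced by $\sigma\|\Gamma\|_S^2\le s$. The value $s_1=4/3$ is due to \cite{LY}.

\begin{theorem}\label{thm:sharp}\
\begin{enumerate}
\item If $L$ is odd, then $s_L=1+3^{-1/L}$, and convergence can fail when $\sigma\|\Gamma\|_S^2=s_L$.
\item There exists $c>0$ such that $1+3^{-1/L}\le s_L\le2-c/L$ for every even $L$.
\end{enumerate}
In particular, $2-s_L$ is of exact order $1/L$. The upper bounds already hold for least-squares $f$ and finite-valued polyhedral $g$.
\end{theorem}

For even $L$ we prescribe a periodic orbit and interpolate a convex function through it. Cycles on roots of unity were used in a similar way for the heavy-ball method in \cite{GTD}.

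\begin{proof}
The lower bounds are given by Theorem~\ref{thm:A}. In the examples we take $f=0$, $\tau=\lambda=1$, $\|\Gamma\|_S=1$, $x_0=v_0=1$, and $\sigma=1+m$ with $0<m<1$. To get $A\neq0$, it suffices to append a coordinate on which only $f$ depends.

\smallskip\noindent(i) Let $N=S=1$, $\Gamma=1$ and $g=4|\cdot|$, so that $h$ is the indicator function of $[-4,4]$. Take $m=3^{-1/L}$ and $u_0=-2$. The layers are $u^j=1-3(-m)^j\in[-4,4]$. As $L$ is odd, $(x_1,u_1)=(-1,2)=-(x_0,u_0)$. The iteration map is odd, so $x_k=(-1)^k$.

\smallskip\noindent(ii) We identify $\R^2$ with $\Cset$, and write $a^\dagger b=\sum_i\overline{a_i}\,b_i$ on $\Cset^d$. Let $\xi=e^{\mathrm i\pi/3}$, so that $\xi+\overline\xi=1$ and $\xi^2=-\overline\xi$. For $a\in\Cset$, set $\nu(a)=\max_{0\le l\le5}\re(\xi^la)$. Given finitely many $u^j,\pi_j\in\Cset^d$ and $\alpha_j\ge0$, indexed by $j\in J$, define
\[
H=\max\Big\{0,\ \max_{j\in J}H_j\Big\},\qquad H_j(u)=\alpha_j+\nu(\pi_j^\dagger u)-\re(\pi_j^\dagger u^j).
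\]
This is the maximum of $0$ and of affine pieces indexed by $(j,l)$. It is invariant under multiplication by $\xi$, and hence minimal at $0$. The piece $(j,0)$ has gradient $\pi_j$ and takes the value $\alpha_j$ at $u^j$. Therefore
\begin{equation}\label{eq:interp}
H(u^j)=\alpha_j\ \Rightarrow\ \pi_j\in\partial H(u^j),
\qquad\quad H(u)=0\ \Rightarrow\ 0\in\partial H(u).
\end{equation}
Let $h$ equal $H/\sigma$ on a $\xi$-invariant polytope containing all the points used below, and $+\infty$ outside. Then $g=h^*$ is finite-valued and polyhedral, $(0,0)$ is a saddle point, and the iteration map commutes with multiplication by $\xi$ for the dictionaries $\Gamma$ below. We will choose $u^0,\dots,u^L$ with $u^L=\xi u^0$ and $\Gamma^*u^L=\overline\xi$, set
\[
\pi_j=u^{j-1}-\sigma\Gamma(\Gamma^*u^{j-1}-1)-u^j,
\]
and check that $\pi_j\in\partial H(u^j)$ for $1\le j\le L$. The $u^j$ are then the layers issued from $u_0=u^0$. It follows that $(x_1,u_1)=\xi(x_0,u_0)$, so $x_k=\xi^k$ does not converge.

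\smallskip\noindent\emph{Case $L\ge4$.}
Take $d=1$ and $\Gamma=\Id$. With $r=m^{L-3}$ and $\rho=\frac14+\mathrm i\epsilon$, set
\[
u^0=-\xi,\quad u^1=1+\xi+\rho,\quad u^2=1-m(\xi+\rho),\quad u^j=1+\frac{(-m)^{j-3}}r\,\xi\quad(3\le j\le L).
\]
As $L$ is even, $u^L=\overline\xi=\xi u^0$. Moreover $\pi_j=0$ for $j\notin J:=\{1,3\}$. Let $\alpha_1=1/8$ and $\alpha_3=0$. The points $u^j$, $j\ge5$, lie on the segment $[u^3,u^4]$. By \eqref{eq:interp} and convexity, it is enough that
\begin{itemize}
\item at $u^1$, all pieces other than $(1,0)$ are smaller than $1/8$;
\item at $u^3$, all pieces other than $(3,0)$ are negative;
\item at $u^2$ and $u^4$, all pieces are negative.
\end{itemize}
These are finitely many strict inequalities between continuous functions of $(m,r,\epsilon)$, and they do not otherwise involve $L$. At $m=r=1$ we have $\pi_1=1-\rho$ and $\pi_3=\rho$. If in addition $\epsilon=0$, then
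\[
H_1=\tfrac34\nu-\tfrac{19}{16},\qquad H_3=\tfrac14\nu-\tfrac38 .
\]
In that case $\nu(u^1)=7/4$, attained only at $l=0$; $\nu(u^3)=3/2$, attained only at $l\in\{0,5\}$; and $\nu(u^2),\nu(u^4)\le1$. So all the inequalities hold, except the one for the piece $(3,5)$ at $u^3$. For $m=r=1$, the value of this piece at $u^3$ is
\[
\re\big(\overline\rho\,(\overline\xi-1)(1+\xi)\big)=-\sqrt3\,\epsilon .
\]
Fix a small $\epsilon>0$. All the inequalities then hold at $m=r=1$, and hence for $m,r\in[1-c,1]$, with some $c\in(0,1)$ independent of $L$. The choice $m=1-c/L$ gives $r\ge1-c$, and so $s_L\le2-c/L$.

\smallskip\noindent\emph{Case $L=2$.}
Take $d=2$, $\Gamma x=(x,0)$, $t=1/8$, and
\[
u^0=\big(-\xi,\ \sqrt t\,\overline\xi\big),\qquad
u^1=\big(1+(1-t)\xi,\ \sqrt t\,(1+\overline\xi+\epsilon)\big),\qquad
u^2=\big(\overline\xi,\ \sqrt t\big)=\xi u^0 .
\]
Let $J=\{1,2\}$, $\alpha_1=3/8$ and $\alpha_2=0$. It is enough that, for $j=1,2$, all pieces other than $(j,0)$ are smaller than $\alpha_j$ at $u^j$. At $m=1$ and $\epsilon=0$ we have $\pi_1=(1+t\xi,-\sqrt t)$ and $\pi_2=(t\xi,\sqrt t\,\overline\xi)$, so that
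\[
\pi_1^\dagger u^1=1-t^2+(1-t)\xi,\quad\ 
\pi_1^\dagger u^2=\overline\xi-t(1+\xi),\quad\ 
\pi_2^\dagger u^1=3t-t^2,\quad\ 
\pi_2^\dagger u^2=0 .
\]
The first number has real part $91/64$ and argument in $(0,\pi/6)$, so $\nu(\pi_1^\dagger u^1)$ is attained only at $l=0$. The second has modulus $\sqrt{1+3t^2}<66/64$. Hence
\[
H_1(u^2)<\tfrac{24+66-91}{64}<\alpha_2,\qquad H_2(u^1)=\tfrac{23}{64}<\alpha_1 .
\]
These strict inequalities persist for small $\epsilon>0$. Then $\pi_2^\dagger u^2=t\epsilon>0$, so $\nu(\pi_2^\dagger u^2)$ is also attained only at $l=0$. All the required inequalities now hold at $m=1$, and hence for some $m<1$. Thus $s_2<2$, and we conclude by decreasing $c$ if necessary.
\end{proof}

\section{Synthesis denoiser of arbitrary depth}\label{sec:S}

\subsection{FB-PnP algorithm with an $L$-layer SD}

The SD is Model~\ref{mod} with $K=D$, $h=\tau g_\lambda$ and step-size $\zeta$. The corresponding FB-PnP algorithm \cite[Sect.~3.3]{KMMR} is
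\begin{equation}\label{algo:S}
\begin{array}{l}
x_0\in\R^N,\ z_0\in\R^S,\\
\text{for }k=0,1,\ldots\\
\left\lfloor\begin{array}{l}
v_k=x_k-\tau\nabla f(x_k),\\
z_{k+1}=\widetilde G^{D,\tau g_\lambda,\zeta}_{L,v_k}(z_k),\\
x_{k+1}=Dz_{k+1}.
\end{array}\right.
\end{array}
\end{equation}
For $\tau\beta\le1$ this is an inexact majorization-minimization method, and the decrease of $F$ is classical (see \cite{LW} for related schemes). Corollary~\ref{cor}(ii) allows larger steps. Set
\begin{equation}\label{eq:q}
q=\max\Big\{\tfrac13,\ \big(\zeta\|D\|_S^2-1\big)_+^L\Big\}.
\end{equation}

\begin{theorem}\label{thm:S}
Let $L\in\N^*$, and let $(x_k,z_k)_{k\in\N}$ be generated by \eqref{algo:S}. Suppose that $Z=\Argmin F$ is nonempty and bounded, that $\zeta\|D\|_S^2<2$, and that $\tau\beta(1+q)<2$.
\begin{enumerate}
\item The sequence $(F(z_k))_{k\ge1}$ is nonincreasing, $F(z_k)-\min F=O(1/k)$, and $\dist(z_k,Z)\to0$.
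\item Suppose also that $F-\min F\ge c_0\dist(\cdot,Z)^\alpha$ on $\{F\le F(z_1)\}$, for some $c_0>0$ and $\alpha\ge1$. Then $(z_k)_{k\in\N}$ converges to some $\widehat z\in Z$, and $(x_k)_{k\in\N}$ converges to the solution $D\widehat z$ of \eqref{pb:S}.
\end{enumerate}
\end{theorem}

The sublevel sets of $F$ are compact, because $Z$ is nonempty and bounded \cite[Cor.~8.7.1]{Roc}. By the \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}, the hypothesis of (ii) therefore holds whenever $f$ and $g$ are finite-valued and semi-algebraic. This covers least squares with the $\ell_1$ norm or a group norm. For $\zeta\|D\|_S^2\le1+3^{-1/L}$, the condition on $\tau$ reads $\tau\beta<3/2$.

\begin{proof}
Let $k\ge1$, so that $x_k=Dz_k$ and $z_k\in\dom g$. We use the notation of Section~\ref{ssec:struct} at iteration $k$, and set
\[
X_k=\Phi_0-\Phi_L,\qquad\Delta_k=x_{k+1}-x_k,\qquad\ell_k=\sum_{j=1}^L\|d_j\|,\qquad e_k=F(z_k)-\min F .
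\]
Below, $C_1,C_2,\dots$ are positive constants independent of $k$. Condition \eqref{eq:step} holds with $p=1/q\in(1,3]$. Corollary~\ref{cor}(ii), and \eqref{eq:lower} with $u=u^{j-1}$, give respectively
\[
X_k\ge\frac{1-q}{2(1+q)}\|\Delta_k\|^2,\qquad
X_k\ge\Big(\frac1\zeta-\frac{\|D\|_S^2}2\Big)\sum_{j=1}^L\|d_j\|^2 .
\]
Expanding the squares in $\Phi$, we find
\[
X_k=\tau g_\lambda(z_k)-\tau g_\lambda(z_{k+1})-\tau\langle\nabla f(x_k),\Delta_k\rangle-\tfrac12\|\Delta_k\|^2 .
\]
The descent lemma for $f$ then yields
\[
\tau(e_k-e_{k+1})\ge X_k-\frac{\tau\beta-1}2\|\Delta_k\|^2\ge\Big(1-(\tau\beta-1)_+\frac{1+q}{1-q}\Big)X_k .
\]
The last factor is positive since $\tau\beta(1+q)<2$. Hence
\begin{equation}\label{eq:dec}
\ell_k^2\le C_1(e_k-e_{k+1}).
\end{equation}
In particular $(e_k)_{k\ge1}$ is nonincreasing and $(z_k)$ is bounded. By \eqref{eq:subgrad},
\[
(D^*D-\zeta^{-1}\Id)d_L-D^*\Delta_k+\tau D^*\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)\in\tau\,\partial F(z_{k+1}).
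\]
Since $\|\Delta_k\|\le\|D\|_S\,\ell_k$, the convexity of $F$ gives
\begin{equation}\label{eq:err}
e_{k+1}\le C_2\,\ell_k\dist(z_{k+1},Z).
\end{equation}

(i) By \eqref{eq:dec} and \eqref{eq:err}, $e_{k+1}^2\le C_3(e_k-e_{k+1})$. Suppose $e_{k+1}>0$. Distinguishing the cases $e_{k+1}\le e_k/2$ and $e_{k+1}>e_k/2$, we get $e_{k+1}^{-1}-e_k^{-1}\ge\min\{e_1^{-1},(2C_3)^{-1}\}$. Thus $e_k=O(1/k)$. By lower semi-continuity, all cluster points of the bounded sequence $(z_k)$ lie in $Z$.

(ii) We use the finite-length argument of \cite{ABS}. If some $e_k$ vanishes, then $(z_k)$ is eventually constant by \eqref{eq:dec}. Otherwise, \eqref{eq:err} and the growth condition give $e_k^{1-1/\alpha}\le C_4\ell_{k-1}$ for $k\ge2$. By concavity of $t\mapsto t^{1/\alpha}$ and \eqref{eq:dec},
\[
e_k^{1/\alpha}-e_{k+1}^{1/\alpha}\ge\frac{e_k-e_{k+1}}{\alpha\,e_k^{1-1/\alpha}}\ge\frac{\ell_k^2}{C_5\,\ell_{k-1}}\ge\frac{2\ell_k-\ell_{k-1}}{C_5}.
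\]
Summing over $k$ shows that $\sum_k\ell_k<\infty$. As $\|z_{k+1}-z_k\|\le\ell_k$, the sequence $(z_k)$ converges, and its limit lies in $Z$ by (i).
\end{proof}

\subsection{Necessity of a smaller outer step-size}

With $\zeta\|D\|_S^2=1$, every $\tau<2\|A\|_S^{-2}$ is admissible both for $L\to\infty$ and for $L=1$ \cite[Thms.~3.7 and~3.8]{KMMR}. This does not extend to all intermediate depths.

\begin{proposition}\label{prop:Ssharp}
Let $N=1$, $f(x)=x^2/2$ and $\lambda=1$, so that $\beta=1$.
\begin{enumerate}
\item Let $L$ be odd, $S=1$, $D=1$, $g=0$, and $1+3^{-1/L}\le\zeta<2$. If $\tau(1+q)\ge2$ and $x_0=z_0\ne0$, then $(x_k)_{k\in\N}$ does not converge.
\item Let $L\ge3$, $S=3$, $D=(1\ \,0\ \,0)$ and $\zeta=1$. There exist $\tau<2$, a coercive finite-valued polyhedral convex function $g$, and an initial point, such that $x_k=(-1)^kx_0\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
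(i) Here $z_{k+1}-v_k=(1-\zeta)^L(z_k-v_k)=-q\tau x_k$, so $x_{k+1}=(1-\tau(1+q))x_k$.

\smallskip\noindent(ii) We first build a path in $\ker D\simeq\R^2$. Set
\[
\pi_1=\big(-L-1,(L+2)^2\big),\qquad\pi_2=(2,1),\qquad\pi_3=\dots=\pi_L=(1,0),
\]
$w^0=\frac12\sum_j\pi_j$, and $w^j=w^{j-1}-\pi_j$. Then $w^L=-w^0$, and $\langle\pi_3,w^i\rangle\ge\langle\pi_3,w^L\rangle=\frac12$ for $1\le i\le L$. Define affine functions $\psi_j$ with gradients $\pi_j$ by $\psi_3=\dots=\psi_L=\langle\pi_3,\cdot\rangle$ and
\[
\psi_1=\psi_3+4+\langle\pi_1-\pi_3,\cdot-w^1\rangle,\qquad
\psi_2=\psi_3+\tfrac12+\langle\pi_2-\pi_3,\cdot-w^2\rangle .
\]
At $w^1$, the differences $\psi_1-\psi_3$ and $\psi_2-\psi_3$ equal $4$ and $7/2$. At $w^i$ with $2\le i\le L$, they equal $4+(L+2)i-(L+2)^2<0$ and $\frac52-i$. Hence, for $1\le i\le L$, $\psi_{\min\{i,3\}}$ is strictly the largest of $\psi_1,\psi_2,\psi_3$ at $w^i$, and $\psi_i(w^i)\ge\frac12$.

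Let $\mu_1=\mu_2=\Lambda$, and $\mu_j=-\frac14$ for $j\ge3$. For $\epsilon>0$ and $1\le j\le L$, set
\[
z^j=(1-\epsilon^2\mu_j,\ \epsilon w^j),\qquad
H_j(z)=\epsilon^2\psi_j(w^j)+\big\langle(\epsilon^2\mu_j,\epsilon\pi_j),\,z-z^j\big\rangle .
\]
Note that $H_3=\dots=H_L$. For fixed $\Lambda$, as $\epsilon\to0$,
\[
\epsilon^{-2}H_j(z^i)\to\psi_j(w^i),\qquad\epsilon^{-2}H_j(-z^i)\to\psi_j(-w^i)-2\mu_j .
\]
The second limit is nonpositive for $j\ge3$, and also for $j\le2$ once $\Lambda$ is large. Fix such a $\Lambda$, then a small $\epsilon$, then a large $R$. The even coercive function
\[
H(z)=\max\Big\{\|z\|_1-R,\ \max_{j\le3}H_j(z),\ \max_{j\le3}H_j(-z)\Big\}
\]
then satisfies $H(z^i)=H_i(z^i)$ for $1\le i\le L$. So $(\epsilon^2\mu_i,\epsilon\pi_i)\in\partial H(z^i)$, that is, $z^i=\prox_H(1,\epsilon w^{i-1})$.

Take $\tau=1+(1+\epsilon^2/4)^{-1}<2$, $g=H/\tau$, $z_0=-z^L=(-1-\epsilon^2/4,\ \epsilon w^0)$ and $x_0=Dz_0$. Then $v_0=(1-\tau)x_0=1$, and the layers of the first iteration are $z^1,\dots,z^L$. Hence $(x_1,z_1)=-(x_0,z_0)$. Since $g$ is even, $x_k=(-1)^kx_0$ for all $k$.
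\end{proof}

\section{Conclusion}\label{sec:concl}

The FB-PnP algorithms of \cite{KMMR} solve the original, unsmoothed problem at every fixed depth $L$, under explicit step-size conditions. For the analysis denoiser, the outer step-size keeps its full range, and the inner step-size may be taken up to $(1+3^{-1/L})\|\Gamma\|_S^{-2}$. This value is the exact threshold for odd $L$. For the synthesis denoiser, the inner step-size keeps its full range, and the outer one has to be reduced.

Three questions are not settled here. We determine $2-s_L$ for even $L$ only up to an absolute factor. For the SD, the bound on $\tau$ is shown to be optimal only for odd $L$ and $\zeta\|D\|_S^2\ge1+3^{-1/L}$. Finally, we do not know whether the growth condition in Theorem~\ref{thm:S}(ii) can be removed for $L\ge2$.

\end{document}
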